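# A square-root law for Lipschitz gap functions of strongly monotone mixed quasi-variational inequalities in infinite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the best error bound that a Lipschitz gap function can provide from a given number of operator evaluations. The problems are mixed quasi-variational inequalities in an infinite-dimensional separable Hilbert space. The operator is strongly monotone and Lipschitz with condition number $\kappa$, and the proximal maps depend on the state with Lipschitz constant at most $1/(2\kappa)$. Consider all deterministic Borel rules that compute, from $N$ evaluations, a $\Lambda$-Lipschitz function $g$ with $g(x)\le\|x-x^*\|\le r\,g(x)$, where $x^*$ is the solution and $\Lambda\ge1$. We prove that the best worst-case ratio $r$ is, up to absolute constants,
$$\max\Big\{1,\ \kappa\Big/\sqrt{N\min\{N,1+\log\Lambda\}}\Big\}.$$
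Thus a 1-Lipschitz gap function with bounded ratio needs order $\kappa^2$ evaluations, although order $\kappa$ evaluations suffice to halve the error. The lower bound already holds for equations, and it assumes no formula, invariance or locality of the rule.

**MSC:** 49J40; 47H05; 90C33; 90C60

**Keywords:** error bounds; gap function; strongly monotone mapping; residual vector; oracle complexity

## 1 Introduction

Gap functions turn a variational inequality into a minimization problem and give computable estimates of the distance to its solution. A good gap function should be cheap to evaluate, vary moderately with its argument, and estimate that distance tightly. This paper determines how far these three demands are compatible for strongly monotone problems.

Let $H$ be a separable real Hilbert space, let $0<\alpha\le L$, and put $\kappa=L/\alpha$. Write $\mathcal M(H)$ for the set of $\alpha$-strongly monotone, $L$-Lipschitz operators $F:H\to H$. Given $K:H\to2^H$ and $f:H\times H\to\mathbb R\cup\{+\infty\}$, the *mixed quasi-variational inequality problem*, MQVIP, is to find $x\in K(x)$ with $f(x,x)<\infty$ and
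$$\langle F(x),y-x\rangle+f(x,y)-f(x,x)\ge0,\qquad\forall y\in K(x).\tag{1.1}$$
Khan, Iqbal and Shehu [1] studied error bounds for this problem through the natural residual, the regularized gap function and the $D$-gap function; see Remark 2.1 for their set-valued formulation.

When $f=0$, (1.1) is a quasi-variational inequality, for which error bounds were given by Gupta and Mehra [6]. When $K$ and $f(x,\cdot)$ do not depend on $x$, it is a mixed variational inequality, treated by Solodov [5]. When both restrictions hold, it is the classical variational inequality, where the three approaches go back to [2–4]. Finally, $K\equiv H$ and $f=0$ give the equation $F(x)=0$.

These three gap functions use only the value $F(x)$. For an equation, that value is compatible with both of the distances $\|F(x)\|/L$ and $\|F(x)\|/\alpha$, so the upper and lower estimates differ by a factor of at least $\kappa$. We ask what can be achieved by an arbitrary gap function that uses $N$ values and has Lipschitz constant $\Lambda\ge1$. For infinite-dimensional $H$, and under the smallness condition of Definition 2.1, the optimal worst-case factor $r^*(N,\Lambda)$ over deterministic Borel rules satisfies
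$$\frac1{800}\max\Big\{1,\frac{\kappa}{\sqrt{N\ell}}\Big\}\le r^*(N,\Lambda)\le2400\max\Big\{1,\frac{\kappa}{\sqrt{N\ell}}\Big\},\qquad \ell=\min\{N,\lfloor1+\log\Lambda\rfloor\}.\tag{1.2}$$
With a bounded Lipschitz constant, $N\le\kappa^2$ evaluations therefore gain a factor of order $\sqrt N$. For $N\le\kappa$ a gain of order $N$ is possible, but it requires a Lipschitz constant exponential in $N$.

The upper bound comes from Tseng's method [8] with short steps. The main work is the lower bound, which does not follow from classical complexity bounds such as [9], since these allow the error to be estimated with order $\kappa$ evaluations. The closest earlier results concern sensitivity to the starting point. Yuan and Ma [10] and Attia and Koren [11] proved that the iterates of Nesterov's method can separate exponentially. Zhang, Yang, Karbasi and He [12] obtained fast methods that are stable under perturbations of a prescribed size. These results concern particular iterations, whereas a gap function returns a single number and may discard the unstable part of any computation.

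We borrow the idea of prescribing different Jacobians along a trajectory from [10, 11], and that of hiding random directions behind flat regions from [13]. Shift operators are standard hard examples; see [14].

Section 2 contains the definitions and basic estimates, and Section 3 constructs the gap functions. In Section 4 we reduce an arbitrary Lipschitz rule to a coordinate-free one. In Section 5 we use this reduction to prove the lower bound.

## 2 Preliminaries and basic facts

Dividing $F$ and $f$ by $L$, we assume from now on that $L=1$ and $\alpha=1/\kappa$. Let $\varphi_x$ equal $f(x,\cdot)$ on $K(x)$ and $+\infty$ elsewhere.

**Definition 2.1** The pair $(K,f)$ is *admissible* if each $\varphi_x$ is proper, convex and lower semicontinuous, and there is $k\le\alpha/2$ such that
$$\|\operatorname{prox}_{\theta\varphi_x}(z)-\operatorname{prox}_{\theta\varphi_{x'}}(z)\|\le k\|x-x'\|,\qquad\forall x,x',z\in H,\ \theta>0.$$

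This is the type of hypothesis used in [1]. It holds with $k=0$ for mixed variational inequalities, and it holds for $\varphi_x=\varphi(\cdot-m(x))$ when $m$ is $k$-Lipschitz.

**Definition 2.2** An *$N$-evaluation function* is given by Borel maps $Y_i:H^i\to H$, $1\le i\le N$, and $Y:H^{N+1}\to\mathbb R$, through
$$y_i=Y_i(x,v_1,\dots,v_{i-1}),\qquad v_i=F(y_i),\qquad g(F,x)=Y(x,v_1,\dots,v_N).$$
We call the $y_i$ *queries* and the $v_i$ *answers*. It is a *gap function of type $(N,\Lambda,r)$* for $(K,f)$ if, for every $F\in\mathcal M(H)$, the function $g(F,\cdot)$ is $\Lambda$-Lipschitz and
$$g(F,x)\le\|x-x_F\|\le r\,g(F,x),\qquad\forall x\in H,$$
where $x_F$ solves (1.1). We denote by $r^*(N,\Lambda)$ the infimum of the $r$ for which every admissible pair has such a gap function.

The maps $Y_i,Y$ may depend arbitrarily on $K$, $f$ and $\kappa$. Only evaluations of $F$ are counted.

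**Remark 2.1** In [1] the operator is $A(u,u)$ with $u\in T(x)$. There $A$ is Lipschitz, $T$ is Hausdorff Lipschitz, and strong monotonicity is required for all selections. These hypotheses make $A(u,u)$ a single-valued Lipschitz function of $x$. Indeed, let $u,u'\in T(x)$ and $w=A(u,u)-A(u',u')$, and choose $u_s\in T(x+sw)$ tending to $u'$ as $s\downarrow0$. Monotonicity gives $\langle A(u_s,u_s)-A(u,u),w\rangle\ge0$, so $w=0$.

Put $B(x)=\partial\varphi_x(x)$, so that (1.1) reads $0\in F(x)+B(x)$.

**Lemma 2.1** *Let $(K,f)$ be admissible and $F\in\mathcal M(H)$. For $\theta>0$ and $z\in H$ there is a unique $y=J_\theta(z)$ with $z-y\in\theta B(y)$, and $J_\theta$ is $(1-k^2)^{-1/2}$-Lipschitz. If $p\in(F+B)(y)$ and $p'\in(F+B)(y')$, then*
$$\langle p-p',y-y'\rangle\ge\frac\alpha2\|y-y'\|\big(\|y-y'\|-\|p-p'\|\big)\ge\frac\alpha4\big(\|y-y'\|^2-\|p-p'\|^2\big).\tag{2.1}$$

*Proof* The point $J_\theta(z)$ is the fixed point of the contraction $y\mapsto\operatorname{prox}_{\theta\varphi_y}(z)$. Let $u\in B(y)$ and $u'\in B(y')$. For $s>0$ we have $\operatorname{prox}_{s\varphi_y}(y'+su')=y'+e$ with $\|e\|\le k\|y-y'\|$. Monotonicity of $\partial\varphi_y$ gives $\langle u-u'+e/s,\ y-y'-e\rangle\ge0$. Letting $s\to\infty$, we obtain
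$$\langle u-u',y-y'\rangle\ge-k\|u-u'\|\|y-y'\|.$$
Hence $\|y-y'+\theta(u-u')\|^2\ge(1-k^2)\|y-y'\|^2$, which is the Lipschitz bound. Inequality (2.1) follows from $\|u-u'\|\le\|p-p'\|+\|y-y'\|$. □

**Theorem 2.1** *For an admissible pair and $F\in\mathcal M(H)$, MQVIP (1.1) has a unique solution $x_F$. If $R(x)=x-J_1(x-F(x))$, then $\frac13\|R(x)\|$ is a gap function of type $(1,1,21\kappa)$.*

*Proof* The solutions are the fixed points of $J_\alpha(I-\alpha F)$, whose Lipschitz constant is at most $\sqrt{(1-\alpha^2)/(1-k^2)}<1$. The map $R$ is 3-Lipschitz and vanishes at $x_F$. For $y=x-R(x)$, the vector $p=R(x)-F(x)+F(y)$ belongs to $(F+B)(y)$, and $\|p\|\le2\|R(x)\|$. By (2.1), $\|y-x_F\|\le3\kappa\|p\|$. Thus $\|x-x_F\|\le7\kappa\|R(x)\|$. □

For $f=0$, unique solvability is contained in [7].

We say that an operator on a finite-dimensional Euclidean space has *margin* $\eta$ if it is $(\alpha+\eta)$-strongly monotone and $(1-\eta)$-Lipschitz.

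**Lemma 2.2** *Let $F_0,F_1$ have margin $\eta$, and let $0<\sigma<\eta$.*

(a) *If $\chi$ is Lipschitz with values in $[0,1]$ and $\|\nabla\chi\|\,\|F_1-F_0\|\le\sigma$ almost everywhere, then $(1-\chi)F_0+\chi F_1$ has margin $\eta-\sigma$.*

(b) *Suppose $F_0(b)=F_1(b)$, and let $s>0$. There is an operator with margin $\eta-\sigma$ that equals $F_0$ for $\|y-b\|\ge s$, equals $F_1$ for $\|y-b\|\le se^{-2/\sigma}$, and differs from $F_0$ by at most $2s$.*

*Proof* For locally Lipschitz operators, having a given margin is a convex condition on the Jacobian almost everywhere. The product rule proves (a). For (b), take $\chi(y)=\min\{1,\frac\sigma2\log_+(s/\|y-b\|)\}$ and use $\|F_1(y)-F_0(y)\|\le2\|y-b\|$. □

## 3 Multi-step gap functions for MQVIP (1.1)

Let $(K,f)$ be admissible. Tseng's map [8], which uses two evaluations, is
$$\mathcal T_\theta(x)=y-\theta\big(F(y)-F(x)\big),\qquad y=J_\theta(x-\theta F(x)).$$

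**Lemma 3.1** *If $2\alpha\le\theta\le\frac14$, then $\mathcal T_\theta$ is $e^{6\theta^2}$-Lipschitz, and*
$$\|\mathcal T_\theta(x)-x_F\|\le e^{-\alpha\theta/8}\|x-x_F\|.$$

*Proof* For two starting points put $a=x-x'$, $b=y-y'$, $a^+=\mathcal T_\theta(x)-\mathcal T_\theta(x')$ and $e=a^+-b$. Then
$$\|a^+\|^2=\|a\|^2-\|a-b\|^2+\|e\|^2-2\langle a-a^+,b\rangle.$$
Since $x-\mathcal T_\theta(x)\in\theta(F+B)(y)$, inequality (2.1) and $\theta\ge2\alpha$ give
$$2\langle a-a^+,b\rangle\ge\tfrac{\alpha\theta}2\|b\|^2-\tfrac14\|a-a^+\|^2.$$
Consequently
$$\|a^+\|^2\le\|a\|^2-\tfrac12\|a-b\|^2+\tfrac32\|e\|^2-\tfrac{\alpha\theta}2\|b\|^2.$$
In general $\|e\|\le\theta(2\|a\|+\|a-b\|)$, so $\|a^+\|^2\le(1+12\theta^2)\|a\|^2$. If $x'=x_F$, then $\|e\|\le\theta\|a-b\|$, so $\|a^+\|^2\le(1-\alpha\theta/4)\|a\|^2$. □

**Theorem 3.1** *Let $N\ge1$ and $\Lambda\ge1$, and define $\ell$ as in (1.2). Every admissible pair has a gap function of type $(N,\Lambda,r)$ with $r=2400\max\{1,\kappa/\sqrt{N\ell}\}$.*

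*Proof* If $N=1$ or $\kappa<8$, use Theorem 2.1. Otherwise put
$$g(F,x)=\tfrac13\|x-\mathcal T_\theta^{M}(x)\|,$$
with the following parameters.

- If $\frac14\sqrt{\ell/N}\ge2\alpha$, take $\theta=\frac14\sqrt{\ell/N}$ and $M=\lfloor N/2\rfloor\ge N/3$.
- Otherwise $N>\kappa^2/64$. Take $\theta=2\alpha$ and $M=\lceil\kappa^2/192\rceil\le\min\{\lfloor N/2\rfloor,\kappa^2/48\}$.

In both cases $6M\theta^2\le\ell/2$. By Lemma 3.1, $g$ has Lipschitz constant at most $(1+\sqrt e\,\Lambda)/3\le\Lambda$, and
$$\tfrac13\big(1-e^{-M\alpha\theta/8}\big)\|x-x_F\|\le g(F,x)\le\|x-x_F\|.$$
It remains to use $(1-e^{-s})^{-1}\le1+1/s$ and $8/(M\alpha\theta)\le\max\{768,\,96\kappa/\sqrt{N\ell}\}$. □

## 4 Symmetrization of gap functions

An arbitrary rule may use a preferred basis, round its data discontinuously, or query arbitrarily distant points. We show that Lipschitz continuity in $x$ removes the effect of these choices in high dimension. Fix $c\in(\alpha,1)$.

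**Definition 4.1** A *model* is an operator $\Phi=cI+\Psi$ on a finite-dimensional Euclidean space, with positive margin, such that $\Psi(b)$ has a limit as $\|b\|\to\infty$. A *span sequence* of $\Phi$ is a sequence of distinct points $b_1,\dots,b_m$, $0\le m\le N$, with
$$b_i\in\operatorname{span}\{\Psi(b_j):j<i\}.$$
The model is *nondegenerate* if $\Psi(b_1),\dots,\Psi(b_m)$ are linearly independent for every span sequence.

**Theorem 4.1** *For each $n$, let $p_n$ be an $N$-evaluation function on $\mathbb R^n$ with values in $[0,1]$. Suppose that, for every $F\in\mathcal M(\mathbb R^n)$, the function $p_n(F,\cdot)$ is $\Lambda$-Lipschitz, equals $0$ at distance at most $D$ from the zero of $F$, and equals $1$ at distance at least $D'$. Let $\Phi_t=cI+\Psi_t$, $0\le t\le1$, be nondegenerate models on a space $E$, continuous in $t$ for the supremum norm. Then there is a real function $\Gamma$ on models with the following properties.*

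(i) *$\Gamma(\Phi)=0$ if the zero of $\Phi$ has norm less than $D$, and $\Gamma(\Phi)=1$ if it has norm greater than $D'$.*

(ii) *$|\Gamma(\Phi(b+\cdot))-\Gamma(\Phi)|\le\Lambda\|b\|$.*

(iii) *On the models with a given domain and a given positive margin, $\Gamma$ is Lipschitz for the supremum norm.*

(iv) *For almost every $t$, the model $\Phi_t$ has a span sequence $b_1,\dots,b_m$, called a certificate, with this property. If $\Phi$ is a model on $E'$, $V:E\to E'$ is a linear isometry, and $\Phi(Vb_i)=V\Phi_t(b_i)$ for all $i$, then $\Gamma(\Phi)=\Gamma(\Phi_t)$.*

The proof occupies the rest of this section. We let $n\to\infty$, pass to subsequences freely, and usually omit the index $n$. The abbreviation *w.h.p.* means with probability tending to one. The letter $\eta$ denotes a positive rational number such that $cI$ has margin $2\eta$.

**Gaussian vectors.** A *standard vector* is a centered Gaussian vector in $\mathbb R^n$ with covariance $I/n$. A *standard frame* is a linear map $Z$ from a fixed Euclidean space to $\mathbb R^n$ whose columns are independent standard vectors. We use three facts [15].

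- $Z^*Z\to I$ in probability.
- For a standard vector $\zeta$ and a fixed $z$, we have $\mathbb P(|\langle z,\zeta\rangle|>s\|z\|)\le2e^{-ns^2/2}$.
- For a tuple of independent standard vectors, the $s$-neighborhood of a Borel set of probability at least $1/2$ has probability at least $1-e^{-ns^2/2}$.

**Backgrounds.** A *background* is a deterministic sequence of triples $(a,R,G)$, where $a\in\mathbb R^n$, $R\to\infty$, $R\le\log n$, the Lipschitz constant of $G-cI$ tends to zero, and
$$G(y)=c(y-a)\quad\text{on }\ \mathcal B=\{y:\|y-a\|\le2R^2\}.$$
Put $\lambda(y)=\min\{1,(2-\|y-a\|/R^2)_+\}$. For a model $\Phi$ define
$$\Phi_Z(z)=cz+Z\Psi(Z^*z),\qquad F^\Phi_{x,Z}=(1-\lambda)G+\lambda\,\Phi_Z(\cdot-x).$$
Suppose that $\|x-a\|\le3R$ and $Z^*Z=I+o(1)$. Then both operators retain any common margin of $\Phi$ and $cI$, up to $o(1)$. For $\Phi_Z$ this follows from its Jacobian $c(I-ZZ^*)+Z\Phi'Z^*$. For $F^\Phi_{x,Z}$ it follows from Lemma 2.2(a), because $\Phi_Z(\cdot-x)-G=O(R)$ on $\mathcal B$.

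**Games.** In a *game* we run $p_n$ from $a+R\gamma$, where $\gamma$ is a standard vector. A query outside $\mathcal B$ is answered by $G$. A query in $\mathcal B$ is called *near*. It is answered by one of the rules below, in which $z$ is its displacement from the starting point. All the random ingredients are independent.

*The main game.* Take $t$ uniform on $[0,1]$ and a standard frame $Z$ on $E$. Thresholds $\sigma_i\to0$ will be chosen in Lemma 4.1. If query $i$ is near, put $b_i=Z^*z$. If $\|b_i-b_j\|<\sigma_i$ for an earlier new query $j$, put $w_i=w_j$ for the first such $j$. Otherwise call query $i$ *new*, and let $w_i$ be $\Psi_t(b_i)$ rounded to a grid of mesh $1/n$. The answer is $cz+Zw_i$.

*The test games.* For each dimension and each $\eta$, fix a countable set of models with margin $2\eta$ that is dense among such models in the supremum norm. This is possible because $\Psi$ has a limit at infinity. There is one test game for each $\eta$, each model $\Phi$ so chosen, and each rational $\varepsilon>0$. Put
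$$\phi(s)=\min\{1,(4s-1)_+\},\qquad\delta_j=\frac{6\varepsilon}{\eta}\Big(\frac{10N}{\eta}\Big)^{N-j}.$$
Take a standard frame $Z$ and standard vectors $\zeta_1,\dots,\zeta_N$, and set
$$s_j(z)=-\frac{\langle z,\zeta_j\rangle}{\delta_j},\qquad S(z)=\delta_1\zeta_1+\sum_{j=2}^N\phi\big(s_{j-1}(z)\big)\,\delta_j\zeta_j.$$
The answer is $\Phi_Z(z+S(z))$.

**Lemma 4.1** *Along a subsequence, there are a background and thresholds for which the lengths of the near displacements are tight in every game, and the reciprocal distances between new points $b_i$ are tight in the main game.*

*Proof* If $X_n$ are random variables in $[0,\infty]$, then along a subsequence there are $T_n\to\infty$ such that $X_n1_{\{X_n\le T_n\}}$ is tight. To see this, take a limit law on $[0,\infty]$ and let $T_n$ grow slowly enough.

Mix the countably many games with fixed positive probabilities; it suffices to obtain tightness for the mixture. Start with the background $(0,\log n,cI)$, and suppose that the assertions hold for the first $i-1$ queries. Apply the preceding fact to the length of the $i$th displacement, and choose $R'\to\infty$ with $R'^3\le\min\{T_n,R\}$.

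Write the starting point as $a'+R'\gamma'$, where $a'=a+\sqrt{R^2-R'^2}\,\gamma''$ and $\gamma',\gamma''$ are independent standard vectors. Put $G'=G+c\lambda\,(a-a')$. When $\|a'-a\|\le2R$, which holds w.h.p., the triple $(a',R',G')$ is a background. Its ball $\mathcal B'$ lies in $\mathcal B$, and $G'=G$ outside $\mathcal B$.

By tightness, w.h.p. each of the first $i-1$ queries lies either outside $\mathcal B$ or inside $\mathcal B'$. The change of background then affects neither their answers nor the $i$th query. If that query lies in $\mathcal B'$, then w.h.p. its displacement has length at most $3R'^2\le T_n$. Thus, with $a'$ random, the earlier assertions persist and the $i$th near displacement is tight.

Tightness of nonnegative variables is equivalent to boundedness of the expectations of some unbounded increasing function of them. By Markov's inequality we can therefore fix a deterministic $a'$, with $\|a'-a\|\le2R$, that preserves all these assertions.

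Finally, apply the initial fact to the reciprocal distance from $b_i$ to the earlier new points, and let $\sigma_i$ be the reciprocal of the resulting $T_n$. This completes the induction. □

Fix this background and these thresholds. Let $x=a+R\gamma$, let $Z$ be an independent standard frame, and let $m_n(\Phi)$ be a median of $p_n(F^\Phi_{x,Z},x)$. Given $\eta$, call $F$ an *$\varepsilon$-realization* of $\Phi$ at $(x,Z)$ if it has margin $\eta$, equals $G$ outside $\mathcal B$, and satisfies
$$\|F(x+z)-\Phi_Z(z)\|\le\varepsilon\qquad\text{for }\|z\|\le\sqrt R.$$
The next lemma says that continuity in the starting point forces continuity in the operator.

**Lemma 4.2** *There is $C=C(\eta,N,\Lambda)$ with the following property. Let $\Phi$ be a model with margin $2\eta$, and let $\varepsilon>0$. Then w.h.p. every $\varepsilon$-realization $F$ of $\Phi$ at $(x,Z)$ satisfies*
$$|p_n(F,x)-m_n(\Phi)|\le C\varepsilon.$$

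*Proof* We first show that w.h.p. the values of any two $\varepsilon$-realizations differ by at most $C\varepsilon$. By density we may assume that $(\eta,\Phi,\varepsilon)$ indexes a test game. Play that game, and denote its starting point by $x'$ and its output by $P$.

W.h.p., query $i$, if near, satisfies $s_j(z)<1/4$ for all $j\ge i$. Indeed, if this holds for the earlier queries, then their answers involve only $\zeta_1,\dots,\zeta_{i-1}$. So query $i$ agrees with a function of $(x',Z,\zeta_1,\dots,\zeta_{i-1})$. Its displacement has length $O(\log^2n)$, and the Gaussian tail bound applies. Together with Lemma 4.1, this gives w.h.p.
$$s_N(z)<\tfrac14\quad\text{and}\quad\|z\|\le\sqrt R/8\qquad\text{for all near queries.}\tag{4.1}$$

Put $\delta=\sum_j\delta_j\zeta_j$ and $\widetilde R^2=R^2+\sum_j\delta_j^2$, and realize $x$ as
$$x=a+R\gamma,\qquad\gamma=(x'-a-\delta)/\widetilde R.$$
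Then $(x,Z)$ has the required law, and w.h.p. $x=x'-\delta+o(1)$. Let $\mathcal E$ be the event that (4.1) holds, that $\|\gamma\|\le2$, and that the Gram matrices of $Z$ and of $(\zeta_j)$ are within $n^{-1/4}$ of the identity. W.h.p. the pair $(x,Z)$ satisfies $\mathbb P(\mathcal E\mid x,Z)\ge1/2$. Fix such a pair and two realizations at it.

Conditionally on $(x,Z)$, the vector $\zeta_j$ is Gaussian with mean $-\delta_j\gamma/\widetilde R$ and covariance at most $I/n$. Consider the at most $2N$ queries $y$ made from $x$ on the two realizations; these are now fixed points. For those with $\|y-x\|\le\sqrt R$, we have $\langle y-x,\zeta_j\rangle\to0$ in conditional probability, uniformly in our choices. Hence, for large $n$, there is an outcome in $\mathcal E$ for which all these queries satisfy
$$s_j(y-x')\ge\tfrac34\qquad\text{for all }j.\tag{4.2}$$

Fix that outcome. The map $S$ is $\eta/2$-Lipschitz, so
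$$F^\sharp(y)=\Phi_Z\big(y-x'+S(y-x')\big)$$
has margin $\eta$. For either realization $F$, put $\widetilde F=(1-\chi)F^\sharp+\chi F$, where
$$\chi(y)=\max\Big\{\min_j\phi\big(s_j(y-x')-\tfrac14\big),\ \phi\big(\|y-x\|/\sqrt R\big)\Big\}.$$
We have $\chi=1$ for $\|y-x\|\ge\sqrt R/2$. Inside that ball $F-F^\sharp=O(1)$, and the second entry of the maximum has gradient $O(R^{-1/2})$. The first entry has gradient of norm at most $5/\delta_N$, supported where all $s_j\ge1/2$. There $S=\delta$, so $\|F-F^\sharp\|\le\varepsilon+o(1)$. Therefore
$$\|\nabla\chi\|\,\|F-F^\sharp\|\le\tfrac56\eta+o(1),$$
and Lemma 2.2(a) shows that $\widetilde F\in\mathcal M(\mathbb R^n)$.

By (4.1), the run from $x'$ on $\widetilde F$ reproduces the test game. By (4.2), the run from $x$ on $\widetilde F$ reproduces the run on $F$. Thus
$$|p_n(F,x)-P|=|p_n(\widetilde F,x)-p_n(\widetilde F,x')|\le\Lambda\|x-x'\|\le C\varepsilon.$$
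The number $P$ is the same for both realizations, which proves the first claim.

By Gaussian concentration, w.h.p. $(\gamma,Z)$ lies within $n^{-1/4}$ of a pair $(\gamma_1,Z_1)$ with $p_n(F^\Phi_{x_1,Z_1},x_1)\ge m_n(\Phi)$, where $x_1=a+R\gamma_1$. Since $R\le\log n$, we have $\|x-x_1\|=o(1)$, and $F^\Phi_{x_1,Z_1}$ is an $\varepsilon$-realization at $(x,Z)$. The first claim now gives $p_n(F,x)\ge m_n(\Phi)-C\varepsilon-o(1)$ for every realization $F$. The opposite bound follows in the same way. □

*Proof of Theorem 4.1* In the main game, list $t$ and the new points in their order of appearance. By Lemma 4.1, along a further subsequence this list converges in law to a list $(t,b_1,\dots,b_m)$, where $t$ is uniform, $m\le N$ is random, and the points are almost surely distinct. Define $\Gamma(\Phi)$ as the limit of $m_n(\Phi)$ along a fixed free ultrafilter on this subsequence.

(i) If $\Phi(b)=0$, then $F^\Phi_{x,Z}(x+Zb)=o(1)$ w.h.p. By strong monotonicity, the zero of $F^\Phi_{x,Z}$ is at distance $\|b\|+o(1)$ from $x$. This proves (i).

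(ii) For $b\ne0$, rotate the pair of standard vectors $(\gamma,Zb/\|b\|)$ through the angle $\|b\|/R$, leaving $Z$ unchanged on $b^\perp$. We obtain a pair $(x',Z')$ with the law of $(x,Z)$ such that w.h.p.
$$x'=x+Zb+O(1/R),\qquad Z'=Z+O(1/R).$$
For every $\varepsilon>0$, the operator $F^\Phi_{x,Z}$ is then w.h.p. an $\varepsilon$-realization both of $\Phi$ at $(x,Z)$ and of $\Phi(b+\cdot)$ at $(x',Z')$. Apply Lemma 4.2 and the Lipschitz property of $p_n$, and let $\varepsilon\to0$.

(iii) If two models $\Phi,\widehat\Phi$ have margin $2\eta$ and $\|\Phi-\widehat\Phi\|_\infty<\varepsilon$, then $F^{\widehat\Phi}_{x,Z}$ is w.h.p. an $\varepsilon$-realization of both. Apply Lemma 4.2.

(iv) Put $w_i=0$ for queries that are not near. The sequence $(w_i)$ in the main game has only polynomially many possible values. For each fixed value, the $i$th displacement $z$ is a function of $x$ and $(Zw_j)_{j<i}$. It is therefore independent of the restriction of $Z$ to the orthogonal complement of these $w_j$. By a union bound, w.h.p. every near query satisfies
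$$\operatorname{dist}\big(Z^*z,\ \operatorname{span}\{w_j:j<i\}\big)\le n^{-1/4}.$$
It follows by induction that the limiting list is almost surely a span sequence of $\Phi_t$. Indeed, if its first $i-1$ points form one, then their $\Psi_t$-values are linearly independent, so the corresponding spans converge. Thus, for almost every $t$, the support of the limit law contains a list $(t,b_1,\dots,b_m)$ whose points form a span sequence. We show that it is a certificate.

Let $\Phi$ and $V$ be as in (iv). Choose $\eta$ so that $\Phi$ and $\Phi_t$ have margin $2\eta$, and let $\varepsilon>0$. By Lemma 2.2(b), we can make $\Phi-cI$ constant near each $Vb_i$ with an arbitrarily small change of values and of margin. Small bump functions then allow us to vary these constants. Hence there is $s>0$ with the following property. Whenever $\|w_i-\Psi_t(b_i)\|<s$ for all $i$, there is a model $\widehat\Phi$ with margin $3\eta/2$ such that
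$$\|\widehat\Phi-\Phi\|_\infty\le\varepsilon/2,\qquad \widehat\Phi(b)=cb+Vw_i\quad\text{for }\|b-Vb_i\|<s.$$

Play the main game with $Z=Z'V$, where $Z'$ is a standard frame on $E'$. The restriction of $Z'$ to $(VE)^\perp$ is independent of the game, so w.h.p. $Z'^*z=VZ^*z+o(1)$ at all near queries. With probability bounded away from zero, the list of the game lies in any prescribed neighborhood of $(t,b_1,\dots,b_m)$.

Take this neighborhood small, and construct $\widehat\Phi$ from the vectors $w_i$ of the new queries. Outside an event of vanishing probability, all the answers of the game are then exactly those of $F^{\widehat\Phi}_{x,Z'}$, which is an $\varepsilon$-realization of $\Phi$. By Lemma 4.2, the output is within $C\varepsilon$ of $m_n(\Phi)$. The same argument, applied to $\Phi_t$ and the identity, puts this output within $C\varepsilon$ of $m_n(\Phi_t)$. Since $\varepsilon$ is arbitrary, $\Gamma(\Phi)=\Gamma(\Phi_t)$. □

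## 5 Optimal global error bounds for MQVIP (1.1)

We prove the lower bound for every function that distinguishes points near the solution from points far from it. No particular form of error bound is assumed.

**Theorem 5.1** *Let $1\le\ell\le N$ be integers, let $r\ge1$ and $D>0$, and suppose that $\kappa\ge400r\sqrt{N\ell}$. Let $H$ be infinite-dimensional, and let $p$ be an $N$-evaluation function. Assume that, for every $F\in\mathcal M(H)$ with zero $x_F$, the function $p(F,\cdot)$ is $\Lambda$-Lipschitz and*
$$p(F,x)\le0\ \text{ if }\|x-x_F\|\le D,\qquad p(F,x)\ge1\ \text{ if }\|x-x_F\|\ge rD.$$
*Then $\ell<N$ and $\Lambda D\ge e^{2\ell}$. The same holds in every finite dimension above a bound depending on $\kappa,N,\ell,r$ and $\Lambda D$.*

*Proof* By rescaling and truncation we may assume that $D=2\sqrt\ell$ and $0\le p\le1$. Applying $p$ to operators of the form $F\oplus\alpha I$ gives a function with the same properties on $\mathbb R^n$, for each $n\le\dim H$. For both assertions, it therefore suffices to derive the conclusion from the existence of such functions $p_n$ for all $n$. Put
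$$\rho=4r\ell\alpha,\qquad c=\rho+2\alpha.$$
Then $\rho\le10^{-2}\sqrt{\ell/N}$ and $c\le3\rho/2$.

*Step 1: a path of models.* Let $E_0=\mathbb R^\ell$, with orthonormal basis $e_1,\dots,e_\ell$. We define $E=E_0\oplus\dots\oplus E_N$ recursively and write $b=(b^0,\dots,b^N)$. The space $E_l$ has one coordinate for each monomial of degree less than $N$ in the coordinates of $(b^0,\dots,b^{l-1})$, and $M_l(b)\in E_l$ is the vector of these monomials. Put
$$\psi(b)=\sigma e^{-\|b\|^2}\big(0,\ M_1(b),\ \|b^1\|^2M_2(b),\ \dots,\ \|b^{N-1}\|^2M_N(b)\big).$$
Choose $\sigma>0$ so that the supremum norm and the Lipschitz constant of $\psi$ are at most $\alpha/2$.

Define a linear map $U_t$ by $U_te_j=e_{j+1}$ for $j<\ell$, $U_te_\ell=te_1$, and $U_t=0$ on $E_0^\perp$. Let $\chi(b)=\min\{1,(2\kappa/\|b\|-1)_+\}$, so that $b\mapsto\chi(b)b$ is nonexpansive. For $0\le t\le1$ set
$$\Phi_t=cI+\Psi_t,\qquad\Psi_t(b)=\rho e_1-\rho\chi(b)U_tb+\psi(b).$$
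For $y=b-b'$ we have $\|y\|\|U_t^*y\|\le\|y\|^2-\frac12(1-t^2)\langle y,e_1\rangle^2$. Hence
$$\langle\Phi_t(b)-\Phi_t(b'),y\rangle\ge\tfrac32\alpha\|y\|^2+\tfrac\rho2(1-t^2)\langle y,e_1\rangle^2.\tag{5.1}$$
Also $\Phi_t$ is $3\rho$-Lipschitz. So the $\Phi_t$ are models with a common margin, and they are Lipschitz in $t$ for the supremum norm.

To check nondegeneracy, call the largest $l$ with $b^l\ne0$ the *level* of $b$, giving the origin level zero. If $b$ has level $l<N$, then $\Psi_t(b)$ has level $l+1$, and its last nonzero component is a positive multiple of $M_{l+1}(b)$. The $i$th point of a span sequence therefore has level less than $i$. By polynomial interpolation, the values of $M_{l+1}$ at up to $N$ distinct points of level $l$ are linearly independent. Looking at the highest level in a linear relation proves nondegeneracy.

If $\chi$ is replaced by $1$, strong monotonicity shows that the zero has norm at most $\kappa$, so it is also the zero of $\Phi_t$. Its component in $E_0^\perp$ is $-\psi(b)/c$, which is nonzero and has norm less than one. Its component in $E_0$ solves
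$$(cI-\rho U_t)b^0=-\rho e_1.$$
For $t=0$, the coordinates of $b^0$ have modulus at most one, so $\|b\|<D$. For $t=1$, they sum to $-\rho/(2\alpha)=-2r\ell$, so $\|b\|>rD$.

Apply Theorem 4.1 with $D'=rD$. The function $\Gamma_t=\Gamma(\Phi_t)$ is Lipschitz in $t$, and
$$\Gamma_0=0,\qquad\Gamma_1=1.\tag{5.2}$$

*Step 2: queries that detect $t$ are sensitive.* Let $b_1,\dots,b_m$ be a span sequence of $\Phi_t$. Write $w_j=\Psi_t(b_j)$ and $b_i=\sum_{j<i}h_{ij}w_j$. For any vector $v$ and linear maps $X_j$, the recursion
$$u_i=v+\sum_{j<i}h_{ij}(cv+X_ju_j)\tag{5.3}$$
has the solution
$$u_i=\sum_{A\subset\{1,\dots,i-1\}}a_{i,A}X_Av.$$
Here $X_A$ is the product of the $X_j$, $j\in A$, in decreasing order of indices, and the real numbers $a_{i,A}$ depend only on $c$ and the $h_{ij}$. The choice $X_j=-cI$ gives $u_i=v$, so for each $i$ these numbers are not all zero.

We use two further choices. First, on $\mathbb Re_0\oplus E_0$ take $v=e_0$ and
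$$X_je_0=-ce_0+\rho e_1,\qquad X_j|_{E_0}=-\rho\chi(b_j)U_t.$$
The solution of (5.3) is $e_0+b_i^0$. Moreover $\|X_j\|\le4\rho$, and $\langle X_Ae_0,e_\ell\rangle=0$ when $|A|<\ell$.

Second, let $W=L^2(\{-1,1\}^N;\mathbb C)$ for the uniform probability measure, regarded as a real Euclidean space. Take $v=\mathbf 1$, and let $X_j$ be multiplication by $\mathrm i\,\omega_j/2$, where $\omega_j$ is the $j$th sign. From now on, $X_j$ and $u_i$ refer to this choice. Each $X_j$ is skew-adjoint with norm $1/2$, and orthogonality of the products of signs gives
$$\|u_i\|^2=\sum_Aa_{i,A}^2\,4^{-|A|}>0.$$

Comparing the two choices by the Cauchy–Schwarz inequality, we obtain
$$|\langle b_i,e_\ell\rangle|\le\sum_{|A|\ge\ell}|a_{i,A}|(4\rho)^{|A|}\le\|u_i\|\Big(\sum_{q=\ell}^{N-1}\binom Nq(8\rho)^{2q}\Big)^{1/2}.$$
For $q\ge\ell$ we have $\binom Nq\le(eN/\ell)^q$, and $64e\rho^2N/\ell<e^{-4}$. Consequently
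$$|\langle b_i,e_\ell\rangle|\le\varepsilon\|u_i\|,\tag{5.4}$$
where $\varepsilon=1.1\,e^{-2\ell}$ if $\ell<N$, and $\varepsilon$ is any positive number if $\ell=N$.

*Step 3: exchanging a change of $t$ for a small change of starting point.* Choose one certificate for each $t$ that has one. A subset of a separable metric space has only countably many isolated points. Hence, for almost every $t\in(0,1)$, the function $\Gamma_t$ is differentiable and there is a sequence $t'\to t$, $t'\ne t$, whose certificates $(b_i')$ have the same length as the certificate $(b_i)$ of $t$ and converge to it. Fix such a $t$ and put
$$\tau=\frac{\varepsilon|t'-t|}{\sqrt{1-t^2}}.$$

The $w_j$ are linearly independent, so there is a linear map $T:E\to W$ with $Tw_j=c\mathbf 1+X_ju_j$. By (5.3),
$$\mathbf 1+Tb_i=u_i,\qquad T\Phi_t(b_i)=(cI+X_i)u_i.$$
For small $\tau$, the map $Vb=\big((I-\tau^2T^*T)^{1/2}b,\ \tau Tb\big)$ is a linear isometry from $E$ into $E\oplus W$. Put $z_i=(0,\tau\mathbf 1)+Vb_i'$. Then
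$$z_i=(b_i',\tau u_i)+o(\tau),\qquad V\Phi_{t'}(b_i')=\big(\Phi_{t'}(b_i'),\ \tau(cI+X_i)u_i\big)+o(\tau).\tag{5.5}$$

We construct a single model $\widetilde\Phi$ on $E\oplus W$ such that
$$\widetilde\Phi(b_i,0)=(\Phi_t(b_i),0),\qquad\widetilde\Phi(z_i)=V\Phi_{t'}(b_i')\qquad\text{for all }i.\tag{5.6}$$
For each $i$ define
$$\xi_i=-\rho\,\frac{t'-t}{\tau}\,\chi(b_i)\langle b_i,e_\ell\rangle\frac{u_i}{\|u_i\|^2},\qquad\Theta_i(b,u)=\big(\Phi_t(b)+\langle u,\xi_i\rangle e_1,\ (cI+X_i)u\big).$$
By (5.4), $\|\xi_i\|\le\rho\sqrt{1-t^2}$. Thus
$$|\langle u,\xi_i\rangle\langle y,e_1\rangle|\le\tfrac\rho2(1-t^2)\langle y,e_1\rangle^2+\tfrac\rho2\|u\|^2.$$
Together with (5.1), this shows that $\Theta_i$ is $\frac32\alpha$-strongly monotone. Its Lipschitz constant is less than $0.6$, so it has margin $\alpha/2$.

The operator $\Theta_i$ satisfies the first condition in (5.6) for the index $i$. It satisfies the second up to $o(\tau)$, by (5.5) and the identity
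$$\Phi_{t'}(b)-\Phi_t(b)=-\rho(t'-t)\chi(b)\langle b,e_\ell\rangle e_1.$$
The $W$-component of $z_i$ has norm $\tau\|u_i\|+o(\tau)$, and $u_i\ne0$. We can therefore remove the error by adding to $\Theta_i$ a linear function of $u$ with norm $o(1)$.

Now use Lemma 2.2(b) to insert the corrected operators $\Theta_i$ into $\Phi_t\oplus cI$, in fixed disjoint balls about the points $(b_i,0)$, keeping a positive margin. Since $z_i\to(b_i,0)$, condition (5.6) holds for $t'$ close to $t$. The resulting operator differs from $cI$ by a bounded map. A slowly varying cutoff far from all these points makes it a model $\widetilde\Phi$, by Lemma 2.2(a).

By (5.6) and the certificate property,
$$\Gamma(\widetilde\Phi)=\Gamma_t,\qquad\Gamma\big(\widetilde\Phi((0,\tau\mathbf 1)+\cdot)\big)=\Gamma_{t'}.$$
Theorem 4.1(ii) gives $|\Gamma_{t'}-\Gamma_t|\le\Lambda\tau$. Hence
$$\Big|\frac{d\Gamma_t}{dt}\Big|\le\frac{\Lambda\varepsilon}{\sqrt{1-t^2}}\qquad\text{for almost every }t.$$
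Since $\Gamma_t$ is Lipschitz, integration and (5.2) yield $1\le\pi\Lambda\varepsilon/2$. This is impossible when $\ell=N$, because $\varepsilon$ is then arbitrary. When $\ell<N$, it gives $e^{2\ell}\le2\Lambda\le\Lambda D$. □

Theorems 3.1 and 5.1 together determine the optimal error bound.

**Corollary 5.1** *Let $H$ be infinite-dimensional, $N\ge1$ and $\Lambda\ge1$. Then (1.2) holds. In particular, every gap function of type $(N,\Lambda,r)$ for the pair $K\equiv H$, $f=0$ satisfies*
$$N\ge\frac{\kappa}{800r}\qquad\text{and}\qquad N(1+\log\Lambda)\ge\Big(\frac{\kappa}{800r}\Big)^2.$$

*Proof* The upper bound is Theorem 3.1. Let $g$ be a gap function of type $(N,\Lambda,r)$ for $K\equiv H$, $f=0$; clearly $r\ge1$. The function $p=g-1$ satisfies the separation conditions of Theorem 5.1 with $D=1$ and ratio $2r$. Take $\ell$ as in (1.2). If $\kappa\ge800r\sqrt{N\ell}$, that theorem gives $\ell<N$ and $\Lambda\ge e^{2\ell}$. But $\ell<N$ implies $\ell>\log\Lambda$, a contradiction. Hence $r>\kappa/(800\sqrt{N\ell})$, which gives all the assertions. □

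**Remark 5.1** For $\kappa\ge8$, Lemma 3.1 with $\theta=1/4$ halves the error with $O(\kappa)$ evaluations. By Corollary 5.1, estimating that error within a fixed factor by a function with a fixed Lipschitz constant takes order $\kappa^2$ evaluations. With a budget of $O(\kappa)$ evaluations, the worst-case Lipschitz constant must be exponential in $\kappa$.

**Remark 5.2** For an equation, the residual, regularized gap and $D$-gap functions of [2–6] all depend only on $F(x)$. Theorem 5.1 applies to them and to every deterministic Borel construction that uses finitely many evaluations. Since it uses only two distances, it also covers Lipschitz gap functions with two-sided Hölder error bounds.

**Remark 5.3** The lower bound is a worst case over Lipschitz strongly monotone operators in infinite or sufficiently large dimension. We make no claim of optimality in a fixed small dimension, for gradient operators, for operators with bounded second derivatives, or for randomized rules whose guarantees hold only in expectation.
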